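# Exact Search with a Value Network Whose Noise Never Decays

Claude

*Autonomous unpublished manuscript*

## Abstract

A⋆MCTS searches a depth-$D$ tree using a value network with a fixed random error at each state. Its guarantees rest on the assumption that these errors shrink with depth. We ask whether this assumption is needed in the generative model introduced with that algorithm, where action gaps can be arbitrarily small. It is not. At any constant noise level, the optimal leaf can be found with probability $1-\beta$ using $C(D/\beta)^c$ calls to the network. The exponent $c$ is absolute: the noise level and the branching factor affect only $C$. The algorithm uses nearly optimal descendants of a state as repeated measurements of its value. The same method estimates the root value to accuracy $O(1/h)$ from a lookahead of depth $h$, which is the optimal rate. In contrast, at constant noise every best-first search that scores a state by the predictions along its path needs $\exp(\Omega(D^{1/4}))$ calls. A⋆MCTS itself is superpolynomial when the noise decays like $d^{-\gamma}$ with $\gamma<3/2$.

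## 1 Introduction

A trained value network returns the same answer every time it is shown a state, so its error cannot be averaged away by asking again. The A⋆MCTS paper (Anonymous, n.d.) models this by a fixed error of standard deviation $\sigma_d$ at each state of depth $d$, and obtains accuracy by searching to depths where $\sigma_d$ is small. It studies a generative model in which one child of each state keeps the parent's value and the others lose a uniformly distributed amount. For this model it states polynomial sample complexity when $\sigma_d$ decays exponentially, or like $d^{-\gamma}$ with $\gamma>1$.

How fast must the noise really decay? A natural guess is $d^{-1/2}$. The optimal path passes rivals whose values are only about $1/D$ lower, and averaging $D$ predictions along a path gives accuracy about $\sigma_D/\sqrt D$. We prove that this obstruction is real for best-first search.

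For search in general, no decay is needed. The small gaps that create the rivals also supply a remedy. At a distance of order $1/\varepsilon$ below a state there are many states whose values are within $\varepsilon$ of its own, and their subtrees carry independent errors. Combining their estimates improves the accuracy by a constant factor, and the step can be repeated. The main difficulty is to locate these states at a cost that grows by only a constant factor in each repetition.

Our contribution is theoretical. The exponent produced by the proof is enormous, and we do not propose the algorithm for practical use.

## 2 Background and Related Work

The closest work is Anonymous (n.d.), whose model we adopt. Its two-player analogue is the prefix value tree of Furtak & Buro (2009). Huyn et al. (1980) analyze A⋆ with random heuristic errors in a tree with unit costs, and Asai (2026) studies the expected cost of greedy best-first search. Boczkowski et al. (2021; 2025) find noise thresholds for searching trees with permanently faulty directional advice. Karp & Pearl (1983) and Pemantle (2009) study trees with random edge costs that are observed exactly, without a value predictor. We know of no earlier polynomial bound for exact search with both non-decaying value noise and arbitrarily small gaps.

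Deeper search does not always improve a noisy evaluation (Nau, 1982). Doerr & Lorenz (2006) show that robustness to leaf errors is governed by the number of leaf-disjoint strategies proving a value. Our rule of requiring four independent confirmations is in this spirit, and its recursive use follows classical amplification (Moore & Shannon, 1956; Valiant, 1984). Estimating a sum through exponential perturbations and order statistics goes back at least to Cohen (1997). We also use the marked-path change of measure for branching processes (Lyons et al., 1995).

## 3 Preliminaries and Summary of Contributions

The tree has branching factor $K\ge2$, depth $D$ and root $s_0$. The root value $V^*$ is an unknown real number. Each internal state $s$ independently picks a uniformly random child, its *heir*, which has value $V_s$. Each other child has value $V_s-Y$, with an independent copy of a loss $Y>0$. Following heirs from the root leads to the unique optimal leaf $l^*$. We assume

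$$\lim_{y\downarrow0}\frac{(K-1)\,\mathbb P(Y\le y)}{y}=\lambda\in(0,\infty).$$

The original generative model has $Y\sim U[0,\eta]$, so $\lambda=(K-1)/\eta$.

A call to the value network returns $U_s=V_s+X_s$ at an internal state and $V_s$ at a leaf. The errors $X_s$ are drawn once. They are i.i.d., independent of the values, and satisfy $\mathbb E e^{tX}\le e^{t^2\sigma^2/2}$ for all real $t$. The algorithm knows $K$, $\sigma$ and the law of $Y$. Probabilities are over the tree, the errors and the algorithm's randomness.

This setting also covers Gaussian errors with any known schedule $\sigma_d\le\sigma$: add a stored independent $\mathcal N(0,\sigma^2-\sigma_d^2)$ variable to each prediction at an internal state.

| Notation | Meaning |
|---|---|
| $\lvert u\rvert$ | Distance of $u$ below the state $s$ being examined |
| $\psi(\theta)$ | $\log\big(1+(K-1)\mathbb E e^{-\theta Y}\big)$ |
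| $Z_t(s,\theta)$ | $\sum_{\lvert u\rvert=t}e^{-\theta(V_s-V_u)}$ |
| $\mathsf C_j$ | The coin of level $j$ (Section 4.1) |
| $\theta_j,\ b_j,\ L_j$ | Its rate, offset and depth |

The function $\psi$ is positive and decreasing. Since $\mathbb Ee^{-\theta Y}=\int_0^\infty e^{-t}\,\mathbb P(Y\le t/\theta)\,dt$, dominated convergence gives $\theta\psi(\theta)\to\lambda$ as $\theta\to\infty$.

### 3.1 Main Contributions

- Section 4 gives a polynomial search for $l^*$ at every constant noise level (Theorem 1).
- Section 5 shows that the best accuracy obtainable from lookahead $h$ is of order $1/(\lambda h)$, whatever the noise level (Theorem 2).
- Section 6 gives superpolynomial lower bounds for best-first search and for A⋆MCTS (Theorem 3).

All proofs are in the Appendix.

## 4 Finding $V^*$ Exactly with Constant Noise

### 4.1 Coins

Our basic tool is a random test of whether $V_s$ reaches a threshold $z$.

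**Definition.** A *coin* of rate $\theta$, offset $b$ and depth $L$ is a randomized procedure $\mathsf C(s,z)$ that returns heads or tails and uses only the numbers $U_u-z$ with $|u|<L$. Its probability of heads is then a function $p(x)$ of $x=z-V_s$, and we require

$$p(x)\le e^{-\theta(x-b)}\ \text{ for all }x,\qquad p(x)\ge\tfrac12e^{-\theta(x-b)}\ \text{ for }x\ge b+31/\theta. \tag{1}$$

A coin resolves values at scale $1/\theta$. Algorithm 1 doubles its rate.

**Algorithm 1: Doubling a coin $\mathsf C$ of rate $\theta$ at distance $m$**

1. On input $(s,z)$, draw $\zeta\sim\mathrm{Exp}(1)$ and put $z'=z-\zeta/(2\theta)$.
2. Form a list $\mathcal L(s,z')$ of states at distance $m$ below $s$. The rule may be randomized, but uses only the numbers $U_u-z'$ with $|u|<m$.
3. Flip $\mathsf C(u,z')$ for each $u$ in the list.
4. Return heads if at least four flips give heads.

Requiring four heads makes false positives decay at rate $4\theta$. The random threshold then replaces this tail, whose shape is unknown, by an almost exact exponential of rate $2\theta$. This keeps the constants in (1) from deteriorating.

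Appendix 8.2 constructs a first coin $\mathsf C_0$ of constant cost. Its parameters are chosen so that $\theta_j=2^j\theta_0$ and $L_j=2^jL_0$ satisfy

$$80\le\frac{\lambda L_j}{\theta_j}\le81,\qquad 40\le L_j\psi(\theta_j)\le162,\qquad L_j\psi(\theta_j/2)\le324. \tag{2}$$

We obtain $\mathsf C_{j+1}$ by doubling $\mathsf C_j$ at distance $L_j$, using the list defined next.

### 4.2 Sweeps

The list must retain the nearly optimal states without visiting all $K^{L_j}$ candidates. We build it using the coins already constructed.

Fix $s$, $z$ and $j$. For $i\le j$, an *$i$-checkpoint* is a state $v$ with $|v|$ divisible by $L_i$. Its *block* is the range of depths $[\,|v|,|v|+L_i)$. Its outcome $H_i(v)$ is $1$ if a single stored flip of $\mathsf C_i(v,z)$ gives heads, and $0$ otherwise.

The *$i$-scan* of a state $u$ climbs from $u$ towards $s$. Put $t_{i-1}=|u|$, and for $l=i,\dots,j$ in turn do the following.

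- Inspect the $l$-checkpoints $v$ above $u$ with $|v|+L_l\le t_{l-1}$, deepest first, until one shows heads.
- Let $f_l$ be the number of tails seen and $t_l$ the depth of the checkpoint showing heads.
- If none shows heads, put $t_l=0$, set all later counts $f_{l'}$ to zero, and stop.

Write $F_i(u)=f_i+\dots+f_j$. The inspected blocks are disjoint. Their positions and outcomes are determined by $|u|$ and the counts $f_l$. At each level reached by the scan,

$$t_{l-1}-t_l\le(f_l+2)L_l. \tag{3}$$

Algorithm 2 uses an absolute integer $R$ and a constant $\rho$, both fixed in Appendix 8.3.

**Algorithm 2: $\mathrm{Sweep}_j(s,z,T)$, for $T\le L_j$**

1. Declare $s$ *live*.
2. For $t=0,\dots,T-1$:
   - Query every live state $w$ with $|w|=t$. For each $i\le j$ such that $L_i$ divides $t$ and $t+L_i\le T$, flip $\mathsf C_i(w,z)$.
   - Declare a child $u$ of such a state $w$ live if $U_w\ge z-\rho-j/\theta_0$ (the *guard*) and $F_i(u)\le R(j-i+1)$ for all $0\le i\le j$.
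3. Return the live states with $|u|=T$.

The list used by $\mathsf C_{j+1}$ is $\mathrm{Sweep}_j(s,z',L_j)$. The levels share their allowance of tails. A good path may therefore be unlucky at one level while spending only a constant per level on average, which is what keeps the cost polynomial.

### 4.3 The search

The constants $B$ and $N_j$ below are defined in Appendices 8.2 and 8.5.

**Algorithm 3: Exact search**

1. Take the least $j\ge0$ with $L_j\ge D/\beta$. Query $U_{s_0}$ and put $\xi=\sigma\sqrt{2\log(8/\beta)}$.
2. For each multiple $z$ of $1/\theta_j$ in $[U_{s_0}-\xi,\ U_{s_0}+\xi+B]$, run $\mathrm{Sweep}_j(s_0,z,D)$ and query the leaves it returns. Abort any run that would exceed $4N_j/\beta$ calls.
3. Return the best leaf queried.

**Theorem 1.** *There is an absolute constant $c$ with the following property. For every $D\ge1$ and $\beta\in(0,1/2]$, Algorithm 3 makes at most $C(D/\beta)^c$ calls and returns $l^*$ with probability at least $1-\beta$. Here $C$ depends only on $K$, $\sigma$ and the law of $Y$.*

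The leaf $l^*$ gives both $V^*$ and the optimal first action. The algorithm needs neither a policy network nor the law of the errors. Its guarantee is over the random tree, whereas the correctness guarantee of A⋆MCTS holds for each fixed tree.

## 5 Approximating $V^*$ with Bounded Lookahead

Now suppose that only predictions at depths less than $h\le D$ may be read, so no exact value is ever seen. Even if the optimal path were revealed, averaging along it would give error of order $\sigma/\sqrt h$. Suboptimal branches allow a faster rate. We run the sweeps of Algorithm 3 to depth $h$ and take the largest threshold at which some state is still live.

**Theorem 2.**

*(a) Suppose the law of $X$ is known. For $\beta\in(0,1/2]$ and all sufficiently large $h$, there is an estimator with lookahead $h$ that makes at most $C(h/\beta)^c$ calls and, with probability at least $1-\beta$, satisfies*

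$$|\hat V-V^*|\le \frac{c'\log^2(1/\beta)}{\lambda h}.$$

*The constants $c,c'$ are absolute, and $C$ is as in Theorem 1.*

*(b) Let $Y\sim U[0,\eta]$ and $X\sim\mathcal N(0,\sigma^2)$ with $\sigma>0$. For all sufficiently large $h$, every estimator with lookahead $h$ has, for some root value, error at least $1/(8\lambda h)$ with probability at least $1/3$. This holds regardless of the number of calls.*

## 6 Comparison with Best-First Search

In this section $Y\sim U[0,\eta]$, and the errors are independent Gaussians with $\sigma_d=\sigma d^{-\gamma}$ for $d\ge1$, where $\sigma>0$ and $\gamma\ge0$. Theorem 1 applies for every such $\gamma$.

A *path-scored search* repeatedly expands the state of highest priority in its queue, querying and enqueuing its children. A state's priority is any fixed function of the predictions on its path from the root, with ties broken by independent uniform labels. The function may depend on $D$, on the model and even on $V^*$. Examples are path averages, path likelihoods, and the priority $U_s+c_d$ of the value-only A⋆MCTS algorithm.

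**Theorem 3.**

*(a) If $\gamma<1/2$, then for all large $D$ every path-scored search, with probability at least $1/3$, expands $\exp(\Omega(D^{1/4-\gamma/2}))$ states before querying $l^*$.*

*(b) Suppose $\gamma<3/2$, $c_D=0$, and $c_d\ge\alpha\sqrt d\,\sigma_d$ for a constant $\alpha>0$ and all large $d<D$. With probability $1-o(1)$, value-only A⋆MCTS either fails to return $l^*$ or expands $\exp(\Omega(D^{3/4-\gamma/2}))$ states.*

The bonuses prescribed for A⋆MCTS satisfy the hypothesis of (b). Hence the polynomial bound stated in Section 6.3 of Anonymous (n.d.) fails for $1<\gamma<3/2$. That derivation replaces a sum of $t$ losses by its mean $t\eta/2$, which misses the many states whose losses are all unusually small.

## 7 Conclusion

In the generative model, a network of fixed accuracy suffices for exact search at polynomial cost. The search must pass information upward from side branches, since no priority computed along a single path achieves this. It remains to determine the best exponent, and whether a similar result holds for correlated errors.

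## References

Anonymous. A⋆MCTS: Search with theoretical guarantee using policy and value functions. Manuscript under double-blind review, n.d.

M. Asai. Expected-case behavior of greedy best first search. arXiv:2612.04456, 2026.

L. Boczkowski, U. Feige, A. Korman, and Y. Rodeh. Navigating in trees with permanently noisy advice. *ACM Transactions on Algorithms*, 17(2), 2021.

L. Boczkowski, U. Feige, A. Korman, and Y. Rodeh. The query complexity of searching trees with permanently noisy advice. *ACM Transactions on Algorithms*, 21(2), 2025.

E. Cohen. Size-estimation framework with applications to transitive closure and reachability. *Journal of Computer and System Sciences*, 55, 1997.

B. Doerr and U. Lorenz. Error propagation in game trees. *Mathematical Methods of Operations Research*, 64, 2006.

T. Furtak and M. Buro. Minimum proof graphs and fastest-cut-first search heuristics. In *IJCAI*, 2009.

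N. Huyn, R. Dechter, and J. Pearl. Probabilistic analysis of the complexity of A*. *Artificial Intelligence*, 15, 1980.

R. Karp and J. Pearl. Searching for an optimal path in a tree with random costs. *Artificial Intelligence*, 21, 1983.

R. Lyons, R. Pemantle, and Y. Peres. Conceptual proofs of $L\log L$ criteria for mean behavior of branching processes. *Annals of Probability*, 23, 1995.

E. Moore and C. Shannon. Reliable circuits using less reliable relays. *Journal of the Franklin Institute*, 262, 1956.

D. Nau. An investigation of the causes of pathology in games. *Artificial Intelligence*, 19, 1982.

R. Pemantle. Search cost for a nearly optimal path in a binary tree. *Annals of Applied Probability*, 19, 2009.

L. Valiant. Short monotone formulae for the majority function. *Journal of Algorithms*, 5, 1984.

## 8 Appendix

In Appendices 8.1–8.5 we extend the tree and its noisy predictions to infinite depth. This is harmless because a sweep to depth $T$ reads only depths less than $T$.

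### 8.1 The doubling step

**Lemma 1.** *We have $Z_t\ge1$, $\mathbb EZ_t=e^{t\psi(\theta)}$, and $\mathbb EZ_t^r\le r!\,e^{rt\psi(\theta)}$ for every integer $r\ge1$.*

*Proof.* The line of heirs contributes $1$ to $Z_t$. Splitting at the first step gives $Z_{t+1}=Z_t^{(1)}+\sum_{i=2}^KW_iZ_t^{(i)}$, with independent copies $Z_t^{(i)}$ and weights $W_i=e^{-\theta Y_i}\le1$. This gives the mean.

For the higher moments, use induction on $t$. The multinomial theorem gives

$$\mathbb EZ_{t+1}^r\le r!\,e^{rt\psi}\sum_{r_1+\dots+r_K=r}\ \prod_{i\ge2}\mathbb EW_i^{r_i}.$$

Put $w=\mathbb EW_2$. Exactly $\binom{K-1}{l}\binom rl$ terms have $l$ positive entries among $r_2,\dots,r_K$, and each is at most $w^l$. So the sum is at most $\sum_l\binom rl((K-1)w)^l=e^{r\psi}$. ∎

**Lemma 2.** *Let $\mathsf C$ be a coin with parameters $(\theta,b,L)$. Suppose $n=m\psi(\theta)\ge40$, and put $x_0=b+(n-6)/\theta$. Suppose that whenever $z-V_s\in[x_0,x_0+1/\theta]$, the list satisfies*

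$$\mathbb E\sum_{u\in\mathcal L(s,z)}e^{-\theta(V_s-V_u)}\ge\tfrac12e^n. \tag{4}$$

*Then Algorithm 1 is a coin with parameters $(2\theta,b',L+m)$, where $(n-8)/\theta\le b'-b\le(n+1)/\theta$.*

*Proof.* Let $q(x)$ be the probability that steps 2–4 return heads when $z'-V_s=x$. Given the list and the values at distance $m$, the flips use disjoint, unread subtrees and are independent. A union bound over quadruples and Lemma 1 give

$$q(x)\le \frac{e^{-4\theta(x-b)}\,\mathbb EZ_m^4}{4!}\le e^{24-4\theta(x-x_0)}. \tag{5}$$

Now let $x\in[x_0,x_0+1/\theta]$, and let $Z'$ be the sum in (4). Since $\mathbb EZ'^2\le2e^{2n}$, the Paley–Zygmund inequality gives $\mathbb P(Z'\ge e^n/4)\ge1/32$. The lower bound in (1) applies to every listed state. So on this event the conditional mean number of heads is at least $e^5/8>18$. By Chebyshev's inequality, there are then at least four heads with conditional probability at least $1/2$. Thus $q(x)\ge1/64$ on this interval.

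Define

$$I(x)=\int_{-\infty}^x2\theta e^{2\theta(w-x_0)}q(w)\,dw,\qquad I=I(\infty),\qquad b'=x_0+\frac{\log I}{2\theta}.$$

The lower bound on $q$ gives $I\ge(e^2-1)/64\ge e^{-3}$. The bounds $q\le1$ and (5) give $I\le2e^{12}\le e^{13}$. These imply the stated range of $b'$.

Averaging over $\zeta$, the new probability of heads is

$$p'(x)=e^{-2\theta(x-x_0)}I(x)=e^{-2\theta(x-b')}\,\frac{I(x)}{I}.$$

This gives the upper bound in (1). By (5),

$$1-\frac{I(x)}I\le \frac{e^{24-2\theta(x-x_0)}}{I}=\frac{e^{24-2\theta(x-b')}}{I^2}\le e^{30-2\theta(x-b')},$$

which is less than $1/2$ for $x\ge b'+31/(2\theta)$. ∎

### 8.2 The first coin

Take $\theta=1/\sigma$, and return heads with probability $\min\{1,e^{\theta(U_s-z)}\}$. Put $b=\theta^{-1}\log\mathbb Ee^{\theta X}$. The assumption on $X$ forces mean zero, so $b\in[0,\sigma/2]$. From $w-w^2\le\min\{1,w\}\le w$ and $\mathbb Ee^{2\theta X}\le e^2$ we obtain

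$$e^{-\theta(x-b)}\big(1-e^{2-\theta(x-b)}\big)\le p(x)\le e^{-\theta(x-b)}.$$

This is therefore a coin of depth one.

Double it $\nu$ times, each time taking $m=\lceil40/\psi(\theta)\rceil$ at the current rate $\theta$ and listing all descendants at distance $m$. Condition (4) is then automatic. The resulting rate is $\theta_0=2^\nu/\sigma$. Since $\theta\psi(\theta)\to\lambda$, the resulting depth is $(40+o(1))\theta_0/\lambda$ as $\nu\to\infty$.

Fix $\nu$ so large that:

- $\theta_0\ge\lambda$;
- $\theta\psi(\theta)\in[\lambda/2,2\lambda]$ for all $\theta\ge\theta_0/2$;
- the depth is at most $L_0:=\lceil80\theta_0/\lambda\rceil$.

This defines $\mathsf C_0$, and (2) follows. A flip costs at most $K^{L_0}$ calls. Lemma 2 gives $b_0\ge0$, together with an upper bound on $b_0$ that depends only on $K$, $\sigma$ and the law of $Y$. Let $B$ be that upper bound plus $1226/\theta_0$.

### 8.3 Sweeps retain good states

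Put $p_*=e^{-1400}$. Choose the integer $R$ and the number $\rho$ so that

$$(1-p_*)^{R/2}\le\frac{1-\sqrt{1-p_*}}{100},\qquad e^{2\theta_0^2\sigma^2-2\theta_0(\rho-B)}\le\frac1{100L_0}.$$

We prove by induction that each $\mathsf C_j$ is a coin of rate $\theta_j$ and depth $L_j$, with offsets satisfying

$$32/\theta_i\le b_{i+1}-b_i\le163/\theta_i. \tag{6}$$

In particular, $0\le b_j-b_i\le326/\theta_i$ for $i\le j$, and $b_j+900/\theta_j\le B$.

Regard all outcomes $H_i(v)$ as sampled in advance, with independent internal randomness. Let $\mathcal F_t$ contain the values at depths at most $t$, the errors at depths less than $t$, and the internal randomness of the flips whose blocks lie in $[0,t)$. Liveness at depth $t$ is $\mathcal F_t$-measurable. A flip at a state $v$ of depth $t$ depends on $\mathcal F_t$ only through $V_v$.

**Lemma 3.** *Assume the inductive claim through level $j$, and let $b_j+31/\theta_j\le z-V_s\le b_j+200/\theta_j$.*

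*(a) The list $\mathrm{Sweep}_j(s,z,L_j)$ satisfies (4) with $\theta=\theta_j$ and $m=L_j$.*

*(b) For $T\le L_j$, the state reached from $s$ by following $T$ heirs is live with probability at least $1-T/(10L_j)$.*

*Proof.* We treat both parts using a marked path $v_0=s,\dots,v_T$. In (b) it is the line of heirs. In (a), put $T=L_j$ and define the law of the tree with its marked endpoint by

$$\widehat{\mathbb E}f=e^{-T\psi(\theta_j)}\,\mathbb E\sum_{|u|=T}e^{-\theta_j(V_s-V_u)}f(u).$$

Part (a) then says that $v_T$ is live with probability at least $1/2$. The errors and the internal randomness of the flips keep their original laws.

Let $\mathcal E$ be the event $V_s-V_{v_T}\le700/\theta_j$. It always holds in (b). In (a), (2) gives $\widehat{\mathbb E}e^{\theta_j(V_s-V_{v_T})/2}\le e^{324}$, so $\mathcal E$ fails with probability at most $e^{-26}$.

*One block.* Condition on $\mathcal F_t$ and on the marked path up to an $i$-checkpoint $v=v_t$ with $t+L_i\le T$. Suppose $V_s-V_v\le700/\theta_j$. By (6),

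$$31/\theta_i\le z-V_v-b_i\le1226/\theta_i.$$

Under the original law, $H_i(v)=1$ therefore has probability at least $\frac12e^{-1226}$. In (a), the weight defining $\widehat{\mathbb E}$ factors along the path. Hence the next $L_i$ levels below $v$ have conditional density

$$Z_{L_i}(v,\theta_j)\,e^{-L_i\psi(\theta_j)}\ge e^{-162}$$

with respect to the original law. In both cases the conditional probability of heads is at least $p_*$.

Conditioning successively from the top, any fixed $r$ disjoint blocks on the marked path all show tails, with $\mathcal E$ holding, with probability at most $(1-p_*)^r$.

*One scan.* Fix $i$ and $t$, and put $\kappa=j-i+1$. The vector $f=(f_i,\dots,f_j)$ determines $|f|=\sum_l f_l$ disjoint blocks that show tails. Therefore

$$\mathbb P\big(F_i(v_t)>R\kappa,\ \mathcal E\big)\le\sum_{|f|>R\kappa}(1-p_*)^{|f|}\le\left(\frac{(1-p_*)^{R/2}}{1-\sqrt{1-p_*}}\right)^{\kappa}\le100^{-\kappa}.$$

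*All scans.* The number $F_i(v_t)$ depends on $t$ only through $\lfloor t/L_i\rfloor$, and it is zero for $t<L_i$. There are thus at most $T/L_i=2^{\kappa-1}T/L_j$ cases at level $i$. Summing over $\kappa\ge1$ bounds the probability that $\mathcal E$ holds and some scan fails by $T/(98L_j)$.

*The guard.* On $\mathcal E$ we have $z-V_{v_t}\le B$. The guard can then fail at $v_t$ only if $X_{v_t}<-(\rho-B)-j/\theta_0$. A Chernoff bound with parameter $2\theta_0$ bounds this probability by $e^{-2j}/(100L_0)\le1/(100L_j)$.

The total failure probability is at most $T/(98L_j)+T/(100L_j)$, plus $e^{-26}$ in case (a). Both claims follow. ∎

By (2), $n=L_j\psi(\theta_j)$ lies in $[40,162]$. The interval in Lemma 2 is then contained in the interval in Lemma 3. So Lemma 2 shows that $\mathsf C_{j+1}$ is a coin of rate $\theta_{j+1}$ and depth $2L_j=L_{j+1}$, and it gives (6) for $i=j$. This completes the induction.

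### 8.4 Sweeps retain few states

Let $b=\lim_j b_j$, so that $0\le b-b_i\le326/\theta_i$. For a threshold $z$, put

$$g_i(u)=e^{-\theta_i(z-V_u-b)}.$$

Then $g_i=g_{i-1}^2$, and $\mathsf C_i(u,z)$ shows heads with conditional probability at most $g_i(u)$. By a Chernoff bound, a state $w$ passes the guard with conditional probability at most $\Gamma e^jg_0(w)$, where $\Gamma=e^{\theta_0^2\sigma^2/2+\theta_0\rho}$. Put $\omega=1/(K\Gamma)$.

**Lemma 4.** *There are absolute constants $A,Q\ge2$ such that the function $G_j=\omega+\sum_{i=0}^jQ^ig_i$ has the following property. For every $z$, every $0\le k\le j$ and every $t\le L_j$, provided that $k=0$, $t=0$ or $t\ge L_k$,*

$$\mathbb E\sum_{u\text{ live},\,|u|=t}G_j(u)\le A^{j-k+1}G_j(s). \tag{7}$$

*Proof.* We first show that, for an absolute constant $A_1$, if $k=0$ or $t\ge L_k/2$, then

$$e^{j-i}\,\mathbb E\sum_{u\text{ live},\,|u|=t}g_i(u)\le A_1^{j-k+1}\sum_{i'=i}^jA_1^{i'-i}g_{i'}(s)\qquad(0\le i\le j). \tag{8}$$

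Classify the live states at depth $t$ by the counts $(f_{i+1},\dots,f_j)$ of their $(i+1)$-scan, which is empty when $i=j$. These counts sum to at most $R(j-i)$, so there are at most $2^{(R+1)(j-i)}$ classes.

Fix a class. Let $i'$ be the last level at which the scan finds heads, with $i'=i$ if it finds none. The class determines $i'$ and the depths $t=t_i>t_{i+1}>\dots>t_{i'}$. For an upper bound, keep only the requirement that the ancestor at depth $t_l$ has $H_l=1$ for each $i<l\le i'$.

Let $|v|=t_l$ and $\tau=t_{l-1}-t_l$. By Cauchy–Schwarz, Lemma 1, (2) and (3),

$$\begin{aligned}
\mathbb E\Big[H_l(v)\sum_{w\text{ at distance }\tau\text{ below }v}g_{l-1}(w)\ \Big|\ \mathcal F_{t_l}\Big]
&=g_{l-1}(v)\,\mathbb E\big[H_l(v)Z_\tau(v,\theta_{l-1})\mid\mathcal F_{t_l}\big]\\
&\le g_{l-1}(v)\sqrt{2g_l(v)}\;e^{\tau\psi(\theta_{l-1})}\\
&\le2e^{324(f_l+2)}g_l(v).
\end{aligned}$$

The required heads at higher levels are $\mathcal F_{t_l}$-measurable, because their blocks end by depth $t_l$. We may therefore apply this bound successively for $l=i+1,\dots,i'$.

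What remains is the expected sum of $g_{i'}$ over all states at depth $t_{i'}$, which equals $e^{t_{i'}\psi(\theta_{i'})}g_{i'}(s)$. The exponential factor is at most $e^{162}$ if $i'=j$. Otherwise (3) bounds it by $e^{324(f_{i'+1}+2)}$.

Now multiply these factors, sum over classes, and include the factor $e^{j-i}$. The classes with a given $i'$ contribute at most $A_0^{j-i+1}g_{i'}(s)$ to the left side of (8), where $A_0$ is absolute.

It remains to restrict $i'$. If $i'<j$, summing (3) gives $t\le(R+2)(j-i)L_{i'+1}$. When also $t\ge L_k/2$, this implies $2^{k-i'}\le4(R+2)(j-i)$. Hence

$$k-i'\le\tfrac12(j-i)+c_1$$

for an absolute constant $c_1\ge0$. The same inequality is trivial if $i'=j$ or $k=0$. Writing $j-i=(j-k)+(k-i')+(i'-i)$, we get

$$j-i\le2(j-k)+2(i'-i)+2c_1.$$

This proves (8) with $A_1=A_0^{2c_1+2}$.

Put $Q=2A_1$. The case $t=0$ of (7) is trivial, so let $t\ge1$. Multiplying (8) by $Q^i$ and summing over $i$ shows that the nonconstant terms of $G_j$ contribute at most $2A_1^{j-k+1}G_j(s)$.

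For the constant term, every live state has a live parent that passed the guard. Thus

$$\omega\,\mathbb E\#\{u\text{ live}:|u|=t\}\le e^j\,\mathbb E\sum_{w\text{ live},\,|w|=t-1}g_0(w)\le A_1^{j-k+1}G_j(s).$$

Here we used (8) with $i=0$, noting that $t-1\ge L_k/2$ when $t\ge L_k$. Take $A=3A_1$. ∎

### 8.5 Proof of Theorem 1

Put $\Lambda=10A$ and $M=K^{L_0}/\omega$.

**Lemma 5.** *For every $z$, a flip of $\mathsf C_j(s,z)$ makes at most $M\Lambda^jG_j(s)$ calls in expectation. A run of $\mathrm{Sweep}_j(s,z,T)$, including a query to each returned state, makes at most $5AM\Lambda^jG_j(s)$ calls in expectation.*

*Proof.* The first claim holds for $j=0$, since $MG_0\ge K^{L_0}$. Assume it through level $j$. We bound the cost of querying every live state of depth at most $L_j$ and flipping the coins at all live checkpoints of depth at most $L_j$. This covers every sweep, as well as steps 2–3 of Algorithm 1.

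By (7) with $k=0$, the expected number of direct queries is at most

$$(L_j+1)A^{j+1}G_j(s)/\omega\le AM\Lambda^jG_j(s),$$

where we used $2L_0\le K^{L_0}$.

Level $k$ has at most $2\cdot2^{j-k}$ checkpoint depths. Given the value of a checkpoint, the cost of its flip is independent of whether it is live. The induction hypothesis, the inequality $G_k\le G_j$ and (7) bound the expected cost of all flips by

$$\sum_{k=0}^j2\cdot2^{j-k}\,M\Lambda^k\,A^{j-k+1}G_j(s)\le4AM\Lambda^jG_j(s).$$

This proves the second claim.

Finally, replacing $z$ by $z-\zeta/(2\theta_j)$ multiplies $g_i$ by $e^{\zeta\theta_i/(2\theta_j)}$, whose mean is at most $2$ for $i\le j$. So $\mathsf C_{j+1}$ has expected cost at most $10AM\Lambda^jG_j(s)\le M\Lambda^{j+1}G_{j+1}(s)$. ∎

*Proof of Theorem 1.* Let $z^*$ be the multiple of $1/\theta_j$ with

$$b_j+31/\theta_j\le z^*-V^*<b_j+32/\theta_j.$$

At this threshold $g_i(s_0)\le e^{326}$ for all $i\le j$. By Lemma 5, the expected cost of its run is at most

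$$N_j:=15e^{326}AM(\Lambda Q)^j.$$

The algorithm returns $l^*$ unless one of three events occurs.

- The threshold $z^*$ is not tried. Since $0\le z^*-V^*\le B$, this requires $|X_{s_0}|>\xi$, which has probability at most $\beta/4$.
- Its run is aborted. By Markov's inequality, this has probability at most $\beta/4$.
- The leaf $l^*$ is not live at threshold $z^*$. By Lemma 3(b), this has probability at most $D/(10L_j)\le\beta/10$.

The total number of calls is at most $1+(\theta_j(2\xi+B)+1)\cdot4N_j/\beta$. Since $2^j\le2D/\beta$, this is at most $C(D/\beta)^c$ with the absolute exponent $c=\log_2(\Lambda Q)+3$. ∎

### 8.6 Proof of Theorem 2

*(a)* Run the sweeps of Algorithm 3 with $h$ in place of $D$, without querying the returned states. Let $\hat z$ be the largest threshold whose run finishes with a nonempty list. Output $\hat V=\hat z-b$, where the constant $b$ is determined by the known laws. If there is no such threshold, output any number.

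The cost is bounded as in Theorem 1. The same proof shows that, with probability at least $1-3\beta/5$, we have $\hat z\ge z^*$ and hence $\hat V\ge V^*-326/\theta_j$.

For the other direction, let $r$ be the least positive integer with $(R(r+1)+1)2^{-r}\le\beta/2$. Then $r=O(\log(1/\beta))$. Take $h$ large enough that $j\ge r$, and put $k=j-r$. From $h/\beta\le L_j<2h/\beta$ and the minimality of $r$,

$$R(r+1)+1\le h/L_k\le4(Rr+1).$$

A live state at depth $h$ has $F_k\le R(r+1)$, so some $k$-checkpoint above it shows heads. Sum over all $k$-checkpoints whose blocks lie in $[0,h)$. By Lemma 1 and (2), the probability that threshold $z$ leaves a live state is at most

$$(h/L_k)\,e^{162h/L_k}g_k(s_0)\le e^{O(r)}e^{-\theta_k(z-V^*-b)}.$$

The thresholds are spaced $2^{-r}/\theta_k$ apart. Summing over those with $z\ge V^*+b+y$ gives at most $e^{O(r)-\theta_ky}$, which is at most $\beta/4$ for some $y=O(r)/\theta_k$.

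Finally, $\theta_j\ge\theta_k\ge\lambda L_k/81=\Omega(\lambda h/r)$. Both sides of the error are therefore $O(r^2/(\lambda h))$, with absolute implied constants.

*(b)* Compare the root values $0$ and $\varepsilon=1/(4\lambda h)$, using the same optimal path. Each child that leaves this path has a uniform value, and its two laws are at total variation distance at most $\varepsilon/\eta$. We can thus couple all values and predictions off the path, at depths less than $h$, to agree except with probability $(K-1)h\varepsilon/\eta=1/4$.

The predictions on the path are Gaussian vectors at total variation distance at most $\varepsilon\sqrt h/(2\sigma)=o(1)$. For large $h$, the two laws of all observations are therefore within distance $1/3$. An estimator with error less than $\varepsilon/2$ with probability greater than $2/3$ under both laws would contradict this. ∎

### 8.7 Proof of Theorem 3

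Let $u^*$ be the parent of $l^*$.

**Lemma 6.** *Suppose $\varepsilon D\to\infty$ and $\varepsilon/D\to0$, and put $k=\lfloor\sqrt{\lambda\varepsilon D/3}\rfloor$. With probability $1-o(1)$ there is a set $\mathcal D$, determined by the values, of between $(4/3)^k$ and $2^k$ states at depth $D-1$ with the following properties. Each differs from $u^*$, has value at least $V^*-\varepsilon$, and descends from the optimal state at depth $\lceil D/2\rceil$.*

*Proof.* For large $D$, divide the depths from $\lceil D/2\rceil$ to $D-1$ into $k$ stages of at least $D/(3k)$ steps each. Start one particle on the optimal path. In each stage, every particle follows heirs. If it passes a non-heir child with loss at most $\varepsilon/k$, the first such child starts a new particle, which follows heirs for the rest of the stage.

For large $D$ we have $\varepsilon/k\le\eta$. The particles then split independently, each with probability at least $1-e^{-\lambda\varepsilon D/(3k^2)}>1/2$. Their number dominates a Galton–Watson process with one or two offspring, each with probability $1/2$.

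This process never dies out and has bounded offspring. By the Kesten–Stigum theorem (see Lyons et al., 1995), its $k$-th generation divided by $(3/2)^k$ converges almost surely to a positive limit. Take $\mathcal D$ to be the final particles other than $u^*$. Each has lost at most $k\cdot\varepsilon/k$. ∎

*Proof of (a).* Take $\varepsilon=\sigma D^{-1/2-\gamma}/10$, so that $k=\Theta(D^{1/4-\gamma/2})$. Continue the search until all internal states have been expanded, and condition on values for which $\mathcal D$ exists.

For $v\in\mathcal D$, consider the two branches leading to $v$ and $u^*$, strictly below their last common ancestor. The branch with the larger minimum priority has its endpoint expanded first. Indeed, until that endpoint is expanded, some state of its branch is in the queue, and it outranks the minimum of the other branch.

Condition also on the predictions along the common part of the two paths. The predictions on the two branches are independent Gaussian vectors with the same covariance. If their means were equal, $v$ would precede $u^*$ with probability $1/2$, by symmetry. Their means differ by at most $\varepsilon$ in each coordinate, which changes this probability by at most

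$$\frac\varepsilon2\Big(\sum_{d=1}^{D-1}\sigma_d^{-2}\Big)^{1/2}\le\frac1{20}.$$

The expected fraction of $\mathcal D$ expanded before $u^*$ is therefore at least $0.45$. So this fraction is at least $0.1$ with probability at least $7/18$. Since $7/18>1/3$ and $l^*$ is queried only when $u^*$ is expanded, the claim follows from Lemma 6.

*Proof of (b).* Take $\varepsilon=\frac12\alpha\sigma\sqrt{D/2}\,D^{-\gamma}$. For large $D$, this gives $\varepsilon\le c_d/2$ whenever $D/2\le d<D$. Here $k=\Theta(D^{3/4-\gamma/2})=o(D)$.

Consider the at most $D2^k$ states of depth at least $D/2$ on the paths to $\mathcal D$. Each has $X>-c_d/2$ except with probability $e^{-\alpha^2D/16}$. With probability $1-o(1)$, all of them therefore have priority

$$U+c_d>V^*-\varepsilon+c_d/2\ge V^*.$$

If A⋆MCTS returns $l^*$, it has expanded the optimal state at depth $\lceil D/2\rceil$, and no state of priority above $V^*$ remains in its queue. It has therefore expanded every state of $\mathcal D$. ∎
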